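# Maximal-Length Orbits in Large Hopfield Networks Need Only Linear Weights

Claude

*Autonomous unpublished manuscript*

**We show that a Hopfield network with synchronous dynamics and asymmetric weights can run through all of its $2^N$ states without exponential fine-tuning. For every sufficiently large number of units $N$, we construct such a network with no biases and with integer weights of magnitude at most $N$. Its orbit is unaffected by relative errors of up to $1/(4N)$ in all weights, a tolerance that is optimal within a factor of four. For large $N$, we also obtain any length $T\le 2^N$ as that of the only periodic orbit, using integer weights of magnitude at most $N+1$ and, when $T$ is odd, biases in $\{-1,0,1\}$. The general proof needs very large $N$, but the result on maximal orbits also holds at moderate sizes for which a suitably sparse primitive polynomial exists.**

## 1 Introduction

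A circuit that drives a long sequence of actions has to keep track of its position in that sequence. In songbirds, this appears to be done by groups of neurons that are active one after the other (Hahnloser, Kozhevnikov, & Fee, 2002). Such a clock is simple, but it counts only as many steps as it has groups. Since $N$ binary units have $2^N$ states, it is natural to ask how many of them a recurrent network can use, and how precise its synapses must be to do so.

For synchronous networks of threshold units, the first question has been answered. Arimoto (1963) showed that every orbit length up to $2^N$ occurs, and Ueda (2001) strengthened this by making the orbit the only one. Muscinelli, Gerstner, and Brea (2017) proved that for every $N$, a Hopfield network without biases has an orbit of length $2^N$, and they gave explicit weights. Their construction adds one unit at a time, and each unit costs a further bit of precision. The weights therefore have to be tuned exponentially well, and the authors suggested that other procedures would not avoid fine-tuning.

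Other constructions are less demanding but give up either the length or the model. Kumar, Khina, Mallmann-Trenn, and Natale (2026) obtain many robust attractors with simple weights, with a guaranteed period of $\exp(\Omega(\sqrt N/\log N))$. Large weights in threshold circuits can be replaced by small ones at the price of additional units (Siu & Bruck, 1991), but an orbit through the whole state space leaves no unit to spare. Linear feedback shift registers (Golomb, 1967) and Boolean networks with two inputs per unit (Aracena et al., 2025) reach length $2^N-1$, but they use addition modulo 2, which a threshold unit cannot compute. We know of no earlier construction of maximal-length orbits with subexponential weights.

Is exponential precision the price of maximal length? Here we prove that it is not. For all large $N$, integer weights of magnitude at most $N$ suffice, and the resulting tolerance to relative errors has the best possible order, $1/N$. The same method gives the theorem of Arimoto and Ueda with linear weights for large $N$. A new orbit is needed for this, since we also show that the one of Muscinelli et al. requires exponential precision however its weights are chosen.

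## 2 Results

We study $N$ units with states $\xi_i(t)\in\{1,-1\}$ that are updated simultaneously according to

$$\xi_i(t+1)=\operatorname{sign}\big(w_i\cdot\xi(t)+b_i\big),\tag{2.1}$$

where $w_i$ is row $i$ of the weight matrix $W$ and $\operatorname{sign}(0)=1$. The biases $b_i$ are zero unless stated otherwise. An orbit always means a periodic orbit, and it has maximal length if it contains all $2^N$ states.

We measure the need for tuning by the *margin*

$$\kappa(W)=\min_i\ \min_{\xi}\ \frac{|w_i\cdot\xi|}{\sum_j|w_{ij}|}.\tag{2.2}$$

Suppose that each weight $w_{ij}$ is changed by at most $\delta|w_{ij}|$. If $\delta<\kappa(W)$, every transition is preserved. If $\delta>\kappa(W)$, some such change reverses the input that attains the minimum in equation 2.2.

**Theorem 1.** *There is an $N_0$ such that for every $N\ge N_0$, some integer matrix $W$ produces an orbit of length $2^N$ and satisfies*

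$$|w_{ij}|\le N,\qquad \sum_j|w_{ij}|\le 4N-7,\qquad \kappa(W)\ge\frac1{4N-7}.\tag{2.3}$$

*At most three entries in each row of $W$ differ from $\pm1$.*

We begin with a necessary condition, which shows that the last two bounds are optimal within a factor of four. We then describe the construction and its consequences. The full proofs of the existence statements are in the appendix.

**2.1 Maximal-Length Orbits Have Margin at Most $1/N$.** Zapata-Cortés and Aracena (2025, proposition 4.1) showed that if a Boolean network with $N\ge3$ units commutes with sign reversal and has a maximal-length orbit, then every unit depends on every unit. The following lemma is a consequence, and we include their counting argument in the proof.

**Lemma 1.** *If $N\ge3$ and the real matrix $W$ produces an orbit of length $2^N$, then*

$$0<\min_\xi|w_i\cdot\xi|\le\min_j|w_{ij}|\quad\text{for all } i.\tag{2.4}$$

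*Hence $\kappa(W)\le1/N$, and integer weights satisfy $\sum_j|w_{ij}|\ge N$.*

**Proof.** The update map $F$ is a bijection, so each component $F_i$ equals $1$ on exactly half of the states. If $w_i\cdot\xi$ vanished for some $\xi$, then $F_i$ would equal $1$ on more than half. Thus no input vanishes, and $F(-\xi)=-F(\xi)$. A permutation that commutes with a full cycle is a power of it, so sign reversal equals $F^{2^{N-1}}$.

Unit $i$ therefore switches the same odd number of times in each half of the orbit. Half of all its switches are upward, so the set $\{\xi:\xi_i=-1,\ F_i(\xi)=1\}$ has odd size. If $F_i$ did not depend on some $j\neq i$, flipping $\xi_j$ would divide this set into pairs. If $F_i$ did not depend on $i$, the set would have the even size $2^{N-2}$.

For each $j$, there are thus two states that differ only in unit $j$ and give unit $i$ inputs of opposite signs. These inputs differ by $2|w_{ij}|$, so one of them has magnitude at most $|w_{ij}|$. ∎

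**2.2 Existence of Maximal-Length Orbits with Linear Weights.** We first build a network with weights $0,\pm1$ whose states fall into just two orbits, and we then join them. The joining uses the following lemma. Its mechanism, weights aligned with one selected state, is the one that Muscinelli et al. (2017) apply at every step of their recursion. We apply it only once per unit.

**Lemma 2.** *Let $a\in\mathbb Z^N$ satisfy $a\cdot\xi\ne0$ for all states $\xi$, and let $x$ be a state with $a\cdot x=\pm1$.*

*(i) For*

$$w=(N-1)\,a-(a\cdot x)\,x,\tag{2.5}$$

*the signs of $w\cdot\xi$ and $a\cdot\xi$ differ exactly at $\xi=\pm x$. If $r$ is the Hamming distance from $\xi$ to the nearer of $\pm x$, then $|w\cdot\xi|\ge\max(1,r)$.*

*(ii) For $w=Na-(a\cdot x)x$ and $b=-a\cdot x$, the input $w\cdot\xi+b$ never vanishes, and its sign differs from that of $a\cdot\xi$ exactly at $\xi=x$.*

**Proof.** In case (i), $w\cdot x=-a\cdot x$. For $r\ge1$, the first term of equation 2.5 contributes at least $N-1$ in magnitude and the second exactly $N-2r$. The first thus prevails by at least $2r-1\ge r$. In case (ii), the input equals $-a\cdot x$ at both $x$ and $-x$. At all other states, $|Na\cdot\xi|\ge N>|x\cdot\xi|+1$. ∎

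The two-orbit network is a disguised shift register. Its building block is a reversible gate made of three majority units. Two such gates in succession add two bits to a third, modulo 2, without any auxiliary unit. We place the gates along a ring, so that the feedback of the register is computed gradually while the bits travel. Because every gate is reversible, the unfinished computations merely relabel the states, and the orbit lengths are those of the register.

The difficulty is space. Each addition occupies six units, so the ring holds at most $N/6$ of them, whereas a typical feedback polynomial has about $N/2$ terms. We show that for a suitable polynomial, partial sums can be shared so that $O(N/\log N)$ additions suffice. Algorithm 1 lists the steps.

---

**Algorithm 1:** Construction of Linear Weights for Large $N$.

1. Choose a primitive polynomial $P$ of degree $N-1$ as in lemma 6.
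2. Find a feedback for a ring of $N$ units that realizes $(1+z)P(z)$ (lemma 7).
3. Compute this feedback by a shallow reversible circuit (lemma 8).
4. Spread the circuit along the ring (lemma 4) and reverse all signs. The resulting matrix, with rows $a_i$, has two orbits.
5. Select states $x$ and $x'$, one on each orbit, as in lemma 3.
6. If $a_i\cdot x$ and $a_i\cdot x'$ have opposite signs, set $w_i=(N-1)a_i-(a_i\cdot x)x$. Otherwise, set $w_i=(N-1)a_i-(a_i\cdot x')x'$.

---

The value of $N_0$ that comes out of the proof is far beyond any realistic network size. It is needed only because we cannot count on having a sparse feedback polynomial. When one is available, a simpler ring does the job.

**Proposition 1.** *Let $n\ge7$, and let $1+z^{e_1}+\dots+z^{e_m}+z^n$ be primitive over $\mathbb F_2$. If consecutive numbers in $0<e_1<\dots<e_m<n$ differ by at least $m+1$, then the conclusion of theorem 1 holds for $N=n+2$.*

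For example, the primitive trinomials $1+z^3+z^7$, $1+z^3+z^{31}$, $1+z^{37}+z^{100}$, and $1+z^{32}+z^{521}$ give $N=9$, $33$, $102$, and $523$. Many sparse primitive polynomials are tabulated by Živković (1994).

**2.3 Orbits of Any Prescribed Length.** A maximal shift register can be given a shorter period by flipping one bit at one well-chosen state (Golomb, 1967). Lemma 2 allows us to do the same in our network.

**Theorem 2.** *For every sufficiently large $N$ and every $T\in\{1,\dots,2^N\}$, there are integer weights with $|w_{ij}|\le N+1$ and biases $b_i\in\{-1,0,1\}$ such that no input ever vanishes and all trajectories enter one and the same orbit, of length $T$. If $T$ is even, all biases can be zero.*

Biases cannot be avoided here when $T$ is odd. Without them, sign reversal would divide the states of the unique orbit into pairs.

**2.4 Comparison to the Recursive Orbit.** Write $t-1=\sum_{j=1}^N\tau_j2^{j-1}$ with binary digits $\tau_j$. The orbit of Muscinelli et al. (2017, algorithm 1) is

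$$\xi_i(t)=(-1)^{\tau_i+\dots+\tau_N},\qquad t=1,\dots,2^N.\tag{2.6}$$

For this particular orbit, their expectation about fine-tuning is correct. The argument is of a kind familiar from weight bounds for single threshold units (Myhill & Kautz, 1961; Beigel, 1994).

**Proposition 2.** *For $N\ge6$, every real matrix that produces the orbit in equation 2.6 has $\kappa(W)\le1.46^{\,6-N}$.*

**Proof.** For nonempty $Z\subseteq\{2,\dots,N\}$, take the alternating state $\xi_j=(-1)^{j-1}$ and flip the units in $Z$. The first zero digit of this state has index $\min Z-1$, so the next value of unit 1 is $(-1)^{\min Z-1}$. With $c_j=-w_{1j}$, the input to unit 1 is a constant plus $2\sum_{j\in Z}(-1)^{j-1}c_j$.

Comparing $Z=\{j,j+1\}$ with $Z=\{j+1\}$ gives $c_j>0$ for $2\le j\le N-1$. Comparing $\{j,j+1,j+3,j+5\}$ with $\{j+5\}$ gives

$$c_j>c_{j+1}+c_{j+3},\qquad 2\le j\le N-5.$$

Since $1.46^2+1>1.46^3$, downward induction yields $c_j\ge1.46^{\,N-4-j}\min_k|w_{1k}|$ for $2\le j\le N-1$. The case $j=2$ and equation 2.4 prove the claim. ∎

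**2.5 Robustness to Noise.** Every row of the matrices in theorem 1 and proposition 1 has the form of equation 2.5. Small inputs thus occur only near two states, and this gives guarantees for both types of noise considered by Muscinelli et al. (2017). Below, the variables $\epsilon$ are independent and standard normal, and $r$ is the distance in lemma 2. Noise levels refer to the integer weights and should be divided by $N$ if the weights are scaled to $[-1,1]$.

*2.5.1 Dynamical Noise.* Add $\gamma_d\epsilon_i(t)$ to each input, with $\gamma_d\le(8\ln N)^{-1/2}$. At distance $r$, a unit errs with probability at most $N^{-4\max(1,r)}$, and there are at most $2N^r$ states at that distance. The probability of any error during a full period of $2^N$ steps is therefore at most

$$2N\Big(N^{-4}+\sum_{r\ge1}N^{-3r}\Big)\le\frac6{N^2}.$$

*2.5.2 Weight Noise.* Add $\gamma_w\epsilon_{ij}$ to each weight, with $\gamma_w\le(16N\ln N)^{-1/2}$, and let $x^{(i)}$ be the state used for row $i$ in equation 2.5. Except with probability $2/N+2N^{2-N/2}\le4/N$, we have $\gamma_w|\epsilon_i\cdot x^{(i)}|<1/2$ and $\gamma_w|\epsilon_{ij}|\le1/4$ for all $i,j$. An input at distance $r$ then changes by less than $(1+r)/2\le\max(1,r)$, so the entire orbit is preserved.

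## 3 Discussion

For large $N$, the best margin of a maximal-length orbit lies between $1/(4N-7)$ and $1/N$. A synapse therefore needs only $\log_2N+O(1)$ bits, whereas some synapses of the recursive orbit need a number of bits proportional to $N$. Our weight matrix is the sum of a strong sparse part and a weak dense part of rank at most two. Lemma 1 explains why a dense part has to be present.

**3.1 Other Maximal-Length Orbits.** Two questions remain open. The first is whether equation 2.3 can be met at all sizes beyond the very smallest. The second is whether the largest single weight can be made $o(N)$, which lemma 1 does not exclude because it bounds only the row sums.

**3.2 Noise Robustness and Readout.** The recursive orbit has a hierarchy of slow units, and its errors tend to be short jumps in time. We claim neither property for our orbit. Its protection against noise consists in making errors improbable, and it does not limit their effect when they occur. It would be useful to know whether slow units, maximal length, and a margin of order $1/N$ can be combined.

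## Appendix: Proof of the Theorems

We first reduce the problem to finding a suitable network with two orbits, and we then construct that network. When convenient, we write $\xi_i=(-1)^{\eta_i}$ with bits $\eta_i\in\mathbb F_2$. A polynomial of degree $n$ over $\mathbb F_2$ is *primitive* if it is the minimal polynomial of a generator of $\mathbb F_{2^n}^\times$. A map *acts on* a set of units if it reads and changes only those units.

**A.1 Reversible Layers.** For $p\in\{1,-1\}^3$, define a *gate* on three units by

$$R_p(\xi)=\operatorname{sign}\big(2\xi-(p\cdot\xi)\,p\big).\tag{A.1}$$

It exchanges $p$ and $-p$. It fixes the other six states, since they have $|p\cdot\xi|=1$. All entries of its matrix are $\pm1$.

A *layer* is a map that applies gates to disjoint triples of units and then permutes the units, possibly with changes of sign. Units in none of the triples are called *free*. A layer is a bijection that commutes with sign reversal. It has the form $\xi\mapsto\operatorname{sign}(A\xi)$, where each row $a_i$ has one or three entries $\pm1$ and is otherwise zero. A product of layers acting on disjoint sets is a layer, and so is the composition of a layer with a signed permutation on either side.

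Applying $R_{(1,-1,1)}$ and then $R_{(1,-1,-1)}$ reverses all three units exactly when the first two differ. If we afterward exchange the first two units, the net effect is the *addition*

$$(\eta_1,\eta_2,\eta_3)\mapsto(\eta_1,\eta_2,\eta_1+\eta_2+\eta_3).\tag{A.2}$$

This is a reversible form of the classical majority-logic adder. A *round*, by which we mean a set of additions on disjoint triples, is thus a product of two layers.

**A.2 Two Orbits Can Be Joined with Linear Weights.**

**Lemma 3.** *Let $H$ be a layer with at least three free units and exactly two orbits. Suppose that their lengths differ and that the shorter has length at most 4. Then the conclusion of theorem 1 holds for this $N$, and so does that of theorem 2 for $T=2^N-1$.*

**Proof.** Sign reversal permutes the orbits and preserves their lengths, so it maps each orbit to itself. Take $x$ on the short orbit. On the triple of each gate $R_p$, let $x'$ be the nearer of $\pm p$ to $x$. The free units leave at least eight choices for $x'$, so we can take it on the long orbit. Let

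$$E=\{i:H_i(x)\ne H_i(x')\}.$$

We claim that $|a_i\cdot x'|=1$ for all $i$ and that $|a_i\cdot x|=1$ for $i\in E$. This is clear for rows with one nonzero entry. The signed permutation plays no role, so it remains to consider a single gate. Since $R_p=R_{-p}$, we may assume that $x'=p$ on its triple. The inputs at $x'$ are then $-p$, which proves the first claim. If $x=p$ on the triple, the gate contributes nothing to $E$. Otherwise $p\cdot x=1$, and the outputs $x$ and $-p$ differ at the two units where $x$ agrees with $p$. At these units the input $2x-p$ has magnitude 1, which proves the second claim.

Apply lemma 2(i) with the state $x$ to the rows in $E$, and with the state $x'$ to all other rows. Exactly four transitions change, and they become

$$x\mapsto H(x'),\quad -x\mapsto H(-x'),\quad x'\mapsto H(-x),\quad -x'\mapsto H(x).$$

Each old orbit is cut into two arcs, and the new dynamics runs through all four of them:

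$$x\to H(x')\cdots(-x')\to H(x)\cdots(-x)\to H(-x')\cdots x'\to H(-x)\cdots x.$$

This orbit has length $2^N$.

By equation 2.5, a zero of $a_i$ becomes $\pm1$. A single nonzero entry acquires magnitude $N-2$, and three nonzero entries acquire magnitudes $N-2$, $N-2$, and $N$. The sum of magnitudes in a row is thus $2N-3$ or $4N-7$. All inputs are nonzero integers, so equation 2.3 follows.

If we use lemma 2(ii) instead, only the transitions $x\mapsto H(x')$ and $x'\mapsto H(-x)$ are new, and the weights have magnitude at most $N+1$. When the short orbit is $\{x,-x\}$, we have $H(-x)=x$, so $x$ is inserted into the long orbit and $-x$ leads to $x$. This gives a unique orbit of length $2^N-1$. When the short orbit has length 4, the same change inserts two states and gives length $2^N-2$. **The assertion about $T=2^N-1$ is therefore to be read, and is used below, only for a short orbit of length 2.** ∎

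**A.3 A Circuit Can Be Spread Along a Ring.** The next lemma is a reversible version of retiming (Leiserson & Saxe, 1991). Let $\Pi$ be a signed permutation that moves the value of unit $i$ to unit $\pi(i)$. For a map $B$, put $B^{[k]}=\Pi^kB\,\Pi^{-k}$. If $B$ acts on $\Omega$, then $B^{[k]}$ acts on $\pi^k\Omega$.

**Lemma 4.** *Let $G_k$ be a layer acting on $\Omega_k$, where $\Omega_1\supseteq\dots\supseteq\Omega_d$ and the sets $\pi^{k-1}\Omega_k$ are pairwise disjoint. Put $G=G_d\cdots G_1$. Then*

$$F=\Pi\prod_{k=1}^dG_k^{[k-1]}$$

*is a layer, and $CFC^{-1}=\Pi G$ for a bijection $C$ that commutes with sign reversal and acts on units outside $\Omega_1$.*

**Proof.** The factors $G_k^{[k-1]}$ act on disjoint sets, so $F$ is a layer. Let $B_k=G_d\cdots G_{k+1}$, so that $B_0=G$ and $B_d$ is the identity, and define $C=\prod_{k=1}^{d-1}B_k^{[k]}$. Its factors act on the sets $\pi^k\Omega_{k+1}$, which avoid $\Omega_1$. Both $B_k^{[k-1]}$ and $G_k^{[k-1]}$ act on $\pi^{k-1}\Omega_k$, and maps acting on disjoint sets commute. Hence

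$$CF=\Pi\prod_{k=1}^d(B_kG_k)^{[k-1]}=\Pi\prod_{k=1}^dB_{k-1}^{[k-1]}=\Pi\,G\,C.\qquad∎$$

Now consider a ring of units $0,\dots,n-1$, and let $S$ be the shift $i\to i+1$ modulo $n$. Choose a set $J$ of *targets* and a set $I$ of *sources*, with $\max J<\min I$. A binary matrix $K$ defines the feedback

$$G_K:\quad\eta_j\mapsto\eta_j+\sum_{i\in I}K_{ji}\eta_i\quad(j\in J),\tag{A.3}$$

which leaves the other bits unchanged.

**Lemma 5.** *Over $\mathbb F_2$, the map $L=SG_K$ satisfies*

$$\det(1+zL)=1+z^n+\sum_{j,i}K_{ji}z^{i-j}.$$

**Proof.** The directed graph of $L$ consists of the ring and a chord $i\to j+1$ for each $K_{ji}=1$. The determinant is the sum, over families of vertex-disjoint cycles, of $z$ raised to their total length. Let $v=\min I$. In the order $v,\dots,n-1,0,\dots,v-1$, every arc that does not end at $v$ points forward. All cycles therefore contain $v$, and no two are disjoint. After a chord, a cycle meets no source before $v$. It is thus either the whole ring, or it uses one chord and has length $i-j$. ∎

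**A.4 A Primitive Polynomial with Prescribed Ends.** The following lemma uses the standard character-sum method for primitive polynomials with prescribed coefficients (see Shparlinski, 1985; Fan & Han, 2004).

We need Weil's bound in the following form (Rhin, 1972; see Gorodetsky, 2018, equations 2.5 to 2.7). Let $\Psi$ be a multiplicative function with values on the unit circle, defined on the monic $f\in\mathbb F_q[z]$ with $f(0)\ne0$. Suppose that $\Psi$ is not identically 1 and that $\Psi(f)$ depends only on $f$ and $f^*=z^{\deg f}f(1/z)$ modulo $z^\ell$. Then

$$\Big|\sum_{\alpha\in\mathbb F_q^\times}\Psi(z+\alpha)\Big|\le(2\ell-2)\sqrt q.\tag{A.4}$$

**Lemma 6.** *For all sufficiently large $n$ and all $1\le\ell\le n/8$, there is a primitive polynomial of degree $n$ over $\mathbb F_2$ whose $\ell$ lowest and $\ell$ highest coefficients all equal 1.*

**Proof.** Put $q=2^n$ and $M=q-1$. Let $\mathcal U$ be the unit group of $\mathbb F_2[z]/(z^\ell)$, which has order $2^{\ell-1}$. Let $\operatorname{Nm}f\in\mathbb F_2[z]$ be the product of the $n$ Galois conjugates of $f$, and define

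$$\Theta(f)=\big(\operatorname{Nm}f,\ \operatorname{Nm}f^*\big)\bmod z^\ell\ \in\ \mathcal U^2.$$

This map is multiplicative. It is also onto. Indeed, the residues of $f$ and $f^*$, with constant terms 1, can be prescribed independently when $\deg f\ge2\ell$. Moreover, $\operatorname{Nm}(1+cz^k)=1+z^k+\cdots$ when $c$ has trace 1, and such elements for $1\le k<\ell$ generate $\mathcal U$.

For characters $\chi$ of $\mathbb F_q^\times$ and $\psi$ of $\mathcal U^2$, set $\Psi(f)=\chi(f(0))\,\psi(\Theta(f))$. The order of $\chi$ is odd and that of $\psi$ is a power of 2. Hence $\Psi$ is identically 1 only if both are trivial, and equation A.4 applies in all other cases.

With $\varphi$ and $\mu$ the functions of Euler and Möbius, the indicator that $\alpha$ generates $\mathbb F_q^\times$ is

$$\frac{\varphi(M)}M\sum_{k\mid M}\frac{\mu(k)}{\varphi(k)}\sum_{\operatorname{ord}\chi=k}\chi(\alpha).$$

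Fix $\gamma\in\mathcal U^2$ and expand the condition $\Theta(z+\alpha)=\gamma$ in the characters $\psi$. The number of generators that satisfy it is

$$\frac{\varphi(M)}{M\,4^{\ell-1}}\,(M+\mathcal E),\qquad|\mathcal E|\le2^{\omega(M)}\,4^{\ell-1}(2\ell-2)\,2^{n/2},$$

where $\omega(M)$ counts the prime divisors of $M$. The divisor bound gives $2^{\omega(M)}=2^{o(n)}$, so $|\mathcal E|\le2^{3n/4+o(n)}<M$ for large $n$. Take both components of $\gamma$ equal to $1+z+\dots+z^{\ell-1}$. For a generator $\alpha$ counted above, $\operatorname{Nm}(z+\alpha)$ is the required polynomial. ∎

**A.5 The Feedback Fits into the Ring.** Let the ring have $N$ units, with $N$ large, and set

$$D=\lfloor\sqrt N/3\rfloor,\qquad\ell=D^2+2D.$$

Then $\ell\le(N-1)/8$. Let $P$ be the polynomial of degree $N-1$ given by lemma 6. Its prescribed ends imply that

$$Q(z)=(1+z)P(z)=1+z^N+\sum_{e=\ell}^{N-\ell}Q_ez^e.\tag{A.5}$$

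As targets, take $j_k=k(D+1)$ for $0\le k<D$. As sources, take the multiples of $D$ in $[\ell,N-D]$, together with the unit $\ell-D-1$. All targets precede all sources, and the elements of $\Omega=I\cup J$ are at least $D$ apart around the ring. The number of sources is $m=(8+o(1))D$.

**Lemma 7.** *There is a matrix $K$, with an even number of ones in every row, such that $\det(1+zSG_K)=Q(z)$.*

**Proof.** Start from $K=0$. For each $e\in[\ell,N-\ell]$ with $Q_e=1$, choose $k\in\{0,\dots,D-1\}$ with $k\equiv-e\pmod D$. Then $i=e+j_k$ is a multiple of $D$ in $[\ell,N-D]$, and we set $K_{j_ki}=1$. By lemma 5, the determinant is now $Q$. Since $Q(1)=0$, the total number of ones in $K$ is even.

The entries $(j_k,\ell-D-1)$ and $(j_{k+1},\ell)$ contribute the same power of $z$. Flipping both preserves the determinant and changes the parities of two consecutive rows. For $k=0,\dots,D-2$ in turn, do this if row $j_k$ is odd. The last row is then even as well, because the total is even. ∎

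We next compute the feedback in few rounds. Sharing the subset sums of small groups goes back to Lupanov (1956), and Jiang et al. (2020) obtained the corresponding depth bound for circuits of controlled-NOT gates. We give a direct argument for the addition in equation A.2. It borrows bits of unknown value and restores them afterward, as in Barenco et al. (1995).

**Lemma 8.** *The map $G_K$ is a product of $O(D/\log D)$ layers acting on $\Omega$.*

**Proof.** Put $g=\lfloor\frac14\log_2D\rfloor$ and $h=\lceil D^{2/3}\rceil$. Cover the ordered list of sources by *groups* of $g+1$ consecutive sources, with successive groups sharing one endpoint. The last group may be smaller. A vector of even weight is a sum of vectors supported on two consecutive sources. The sum needed by a target therefore splits into one *request* per group, each the sum of an even number of bits of that group. A group has at most $2^g$ possible requests.

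We treat the groups in batches of at most $h$ consecutive groups, so that there are $O(D/(gh))$ batches. For each group of a batch, sort the targets by their request, and cut each class into as few *teams* of at most $h$ targets as possible. This gives at most $D/h+2^g$ teams per group and at most $D+h2^g=(1+o(1))D$ teams in the batch. The batch occupies at most $gh+1=o(D)$ sources. We can thus give each team its own two *helpers* among the sources outside the batch. Define two operations:

- $U$ adds the request of each team to the first helper of that team. A request takes at most $g$ additions. We carry out the additions of one group successively, treating all even-numbered groups in parallel and then all odd-numbered ones. This takes at most $2g(D/h+2^g)=o(h)$ rounds.
- $V$ adds the two helpers of each team to every member of that team. The bipartite graph of teams and their members has maximum degree at most $h$. By König's edge-coloring theorem it is a union of $h$ matchings, so $V$ takes at most $h$ rounds.

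Apply $V$, $U$, $V$, $U$ in this order. If the helpers of a team initially sum to $\sigma$, each member receives first $\sigma$ and then $\sigma$ plus the request. Its net gain is the request, and the second $U$ restores the helpers. A batch takes $O(h)$ rounds, so all batches together take $O(D/g)$ rounds, each of which is two layers. ∎

**A.6 Proof of Theorem 1.** For large $N$, lemma 8 expresses $G_K$ as a product of $d<D$ layers. We can therefore apply lemma 4 with $\Pi=S$ and $\Omega_k=\Omega$ for all $k$. It gives a layer $F$ with $CFC^{-1}=L=SG_K$. Its gates occupy at most $d|\Omega|=O(N/\log N)$ units, so at least three units are free.

By lemma 7, the characteristic polynomial of $L$ is $(z+1)P^*(z)$, and $P^*$ is primitive because $P$ is. The two factors are coprime. Hence there are linear coordinates $(s,u)\in\mathbb F_2\times\mathbb F_{2^{N-1}}$ in which

$$L(s,u)=(s,\alpha u),\tag{A.6}$$

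where $\alpha$ has order $M=2^{N-1}-1$. The rows of $K$ are even, so $L$ fixes the bit vector $(1,\dots,1)$. This vector must be $(1,0)$, and sign reversal is $(s,u)\mapsto(s+1,u)$. Since $C$ commutes with sign reversal, it conjugates the layer $H=-F$ to

$$(s,u)\mapsto(s+1,\alpha u).\tag{A.7}$$

As $M$ is odd, this map has exactly two orbits, of lengths $2$ and $2M=2^N-2$. Lemma 3 completes the proof. ∎

**A.7 Proof of Proposition 1.** The polynomial does not vanish at $z=1$, so $m$ is odd. Take a ring of $n$ units and two further units $r,r'$. Let $\Pi$ shift the ring and map $(\xi_r,\xi_{r'})$ to $(-\xi_{r'},\xi_r)$. Let $G$ add $\eta_r+\eta_{e_1}+\dots+\eta_{e_m}$ to $\eta_0$.

The map $G$ consists of $(m+1)/2$ additions, and hence of $d=m+1$ layers, of which only the first two involve $r$. Let $\Omega_k=\{0,e_1,\dots,e_m\}$, with $r$ included for $k\le2$. The spacing of the exponents makes the sets $\pi^{k-1}\Omega_k$ disjoint, so lemma 4 gives a layer conjugate to $\Pi G$. It has $N-3(m+1)$ free units. This is at least three, by $n\ge7$ when $m=1$ and by $n\ge(m+1)^2$ when $m\ge3$.

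Under $\Pi G$, the two extra units run through their four states periodically. By lemma 5, four steps act on the ring as $u\mapsto\alpha^4u+c$, where $\alpha$ generates $\mathbb F_{2^n}^\times$ and $c$ depends only on the initial state of the extra units. Since $\alpha^4$ is also a generator, this affine map has one fixed point and one cycle through all other points. The layer thus has exactly two orbits, of lengths $4$ and $2^N-4$, and lemma 3 gives the conclusion of theorem 1. ∎

**A.8 Proof of Theorem 2.** We keep the notation of section A.6 and label a state $\xi$ by the coordinates $(s,u)$ of $C\xi$. The layers $F$ and $H$ then act as in equations A.6 and A.7.

Let $v$ be a source. Since $d<D$, row $v$ of $F$ and of $H$ has a single nonzero entry, so lemma 2 applies to it at any state. Since $C$ acts outside $\Omega$, flipping unit $v$ adds the coordinates of the basis vector $\mathbf e_v$ to $(s,u)$. Its $u$-coordinate is nonzero, because $\mathbf e_v$ is neither zero nor $(1,\dots,1)$.

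We can choose the source $v$ with $s(\mathbf e_v)=1$. Indeed, if $i$ is not a source, then $L\mathbf e_i=\mathbf e_{i+1}$, and so $s(\mathbf e_i)=s(\mathbf e_{i+1})$. If $s$ vanished at all sources, it would vanish identically. Write $\mathbf e_v=(1,\beta)$ with $\beta\neq0$, and define

$$u_k=\frac{\beta}{1+\alpha^k},\qquad\text{so that}\quad\alpha^ku_k+\beta=u_k\quad\text{whenever } M\nmid k.$$

In the first three cases below, we also apply lemma 2(i) to a second source, at the two states with $u=0$. This sends both of them to states with $u\ne0$.

- *$T=2M$.* Use $H$ with no further change. Only its long orbit remains.
- *$T=2k$ with $1\le k<M$.* Use $F$, and reverse the output of unit $v$ at the two states with $u=\alpha^{k-1}u_k$, by lemma 2(i). The coordinate $u$ always enters the cycle $u_k,\dots,\alpha^{k-1}u_k$, and $s$ changes once per turn. There is thus one orbit, of length $2k$.
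- *$T$ odd, $T<2M$, and $T\ne M$.* Use $H$, and reverse the output of unit $v$ only at $(0,\alpha^{T-1}u_T)$, by lemma 2(ii). This state is reached from $(0,u_T)$ in $T-1$ steps and now leads back to it. Every trajectory reaches this state, so there is one orbit, of length $T$.
- *$T=2^N$ or $T=2^N-1$.* Apply lemma 3 to $H$, whose short orbit has length 2.
- *$T=M$.* Take the network of $N-1$ units with orbit length $2^{N-1}-1$ from the previous case. Add a unit that copies one of them and has no outgoing weights.

These cases cover all $T\le2^N$. In each of them the weights have magnitude at most $N+1$ and no input vanishes. Biases arise only from lemma 2(ii), which is used only for odd $T$. ∎
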